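# Minimax Detection and Localization of Changes in Conditional Distributions under Covariate Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an abrupt change in the conditional distribution of a response when the distribution of the covariates drifts gradually and is unknown. We determine, up to constants, the smallest detectable change and the optimal localization error. Suppose that the pre-change relationship has smoothness $\alpha$ in $d$ covariates and that the drift has smoothness $\beta$ in time. The two kinds of smoothness do not add: the loss of sample size is governed by $\max(\beta,\alpha/d)$. When $\beta<\alpha/d$, gradualness does not improve the detection rate, although it improves localization. When $\beta>\alpha/d$, a window around the change point determines the rates, and the localization error can drop by a power of $n$ at the detection boundary. A quadratic-time kernel procedure attains the bounds. The lower bound hides the change in a cascade of drifts, each slower in time and finer in space than the last.

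## 1 Introduction

Many change point (CP) problems concern the relationship between a response $y_t$ and covariates $x_t$. A lender may ask when the default risk of a given type of applicant changed. A hospital may ask the same about the prognosis of a given type of patient. Nie and Nicolae [1] formulated this problem for general responses and proposed a kernel method for it. They assumed identically distributed covariates, and they asked whether a method aimed at the conditional distribution can outperform one aimed at the joint distribution.

In the examples above, the population of applicants or patients evolves as well. This is a main reason for conditioning, since the joint distribution then changes all the time. It also makes the problem harder. A drift in fine features of the covariate density can interact with fine features of the conditional distribution, and so imitate or conceal a change.

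We are interested in how much this costs. Let $\kappa$ be the size of the change, $\alpha$ the smoothness of the pre-change relationship (the *baseline*), and $a=\alpha/d$. Let the drift have magnitude $L$ and smoothness $\beta$ in time. We find that the $n$ observations are worth

$$N_*=n\,\min\{1,\ \kappa n^{a}/L\}^{1/\max(a,\beta)}. \tag{1}$$

Our contributions are: (i) a procedure whose power and localization error are governed by (1); (ii) lower bounds for both tasks that match it up to constants, including a logarithmic factor that appears only when $\beta>a$; and (iii) a minimax answer to the question of [1]. A joint statistic is rate optimal when the covariates do not drift, whereas modeling the conditional distribution gains a power of $n$ when they do.

The change is assumed to have smoothness above $d/4$. The bounds match whenever $\beta>a$, and for every $\beta\ne a$ when $\alpha\le1$. Section 6 lists the cases left open.

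## 2 Related Work

**Changes in paired data.** The closest work is [1], whose main theorem describes a kernel statistic at a fixed split, for i.i.d. covariates. Consistent tests, estimators and monitors for a nonparametric regression function are given in [2, 3, 4]. Nonstationary predictors are allowed in the parametric theory of [5], and [6] proposes a diagnostic that separates covariate drift from conditional change. We know of no minimax theory for conditional changes under gradual covariate drift.

**Minimax testing and localization.** Optimal rates for unpaired sequences are studied in [7, 8]. Without drift, our detection exponent is Ingster's [9]. Lemma B.1 is a variant of the approximation result behind histogram tests [10]. The quantity $R$ in (3) has the form of the sample size trade-off in likelihood-free testing [11].

**Conditional two-sample testing.** Conditional independence and equality of conditional distributions cannot be tested without assumptions [12, 13]. Minimax rates under smoothness in the covariates appear in [14]. These problems have no time ordering, and hence no analogue of $\beta$.

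**Rough nuisance functions.** Differencing unusually close pairs goes back at least to [15]. Lower bounds that correlate the perturbations of two nuisance functions were developed in [16] and used for treatment effects in [17, 18]. Local interpolation under a rough design is used in [19]. We borrow all three ideas, as well as moment matching by Gauss quadrature (see [20]). The main new ingredient in our lower bound is the coupling of many time scales to many spatial scales.

**Regression discontinuity.** Our model resembles a discontinuity design in which the running variable is ignorable given the covariates [21]. Linear covariate adjustment with time as the running variable is studied in [22]. In those works the cutoff is known.

## 3 Problem Statement

We observe independent pairs $(x_t,y_t)$, $t=1,\dots,n$. The covariate $x_t\in[0,1]^d$ has an unknown density $p_t$, and $y_t$ lies in a general space $\mathcal Y$. There are two tasks.

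- (Detection) Test $H_0$: $y_t\mid x_t\sim F^0_{Y|X=x_t}$ for all $t$, against

$$H_A:\ \exists\text{ an integer }\tau\in[n/4,3n/4]\ \text{ s.t. }\ y_t\mid x_t\sim\begin{cases}F^0_{Y|X=x_t},&t\le\tau,\\ F^1_{Y|X=x_t},&t>\tau.\end{cases}$$

- (Localization) Under $H_A$, estimate $\tau$.

The densities may drift under both hypotheses.

As in [1], we measure the change with a kernel $k_Y$ and its reproducing kernel Hilbert space $\mathcal H$. Put $V_t=k_Y(y_t,\cdot)$. Let $f_0(x)$ and $f_1(x)$ be the conditional means of $V_t$ under $F^0$ and $F^1$, and set

$$g=f_1-f_0,\qquad \|g\|_2^2=\int_{[0,1]^d}\|g(x)\|_{\mathcal H}^2\,dx .$$

Under the alternative we require $\|g\|_2\ge\kappa$, where $\kappa\in(0,1]$. For i.i.d. covariates, $\|g\|_2^2$ is comparable to the discrepancy $\Delta$ of [1]. The kernel $k_Y(y,y')=yy'$ on $[-1,1]$ gives changes in conditional expectation.

The baseline $f_0$ has smoothness $\alpha\ge0$ and the change $g$ has smoothness $\gamma$. Over $w$ time steps the drift is at most

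$$\omega(w)=L(w/n)^\beta,\qquad \beta>0,\quad L\in[0,1].$$

Section 5 states these conditions precisely.

**Notations.** Write $a=\alpha/d$ and $q=\lceil\beta\rceil$. For $s>0$, $\Sigma(s)$ is the class of $\mathcal H$-valued functions whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1. The class $\Sigma(0)$ contains all measurable functions. A number is *dyadic* if it is an integer power of 2. We write $\mathbb I$ for an indicator and $\asymp$ for equality up to constant factors.

## 4 Methodology

### 4.1 Solution to the detection task

**The effective sample size.** Suppose that we subtract from each $V_t$ a fit based on early observations within distance $h$ of $x_t$, and then compare residuals $w$ steps apart. The drift produces a bias of order $h^\alpha\omega(w)$, which must stay below $\kappa$. At $h=n^{-1/d}$ a constant fraction of the observations have such neighbors, and the bias is acceptable for $w$ up to

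$$N_0=n\min\{1,(\kappa n^a/L)^{1/\beta}\}\qquad(N_0=n\text{ if }L=0).$$

A longer window forces a smaller $h$, and only a fraction $nh^d$ of the observations can then be used. This pays off only if $\beta<a$. We therefore define the effective size $N(w)$ of a window, and the longest useful window $D$, by

$$\begin{aligned}N(w)&=\min\{w,N_0\},& D&=N_0,&&\text{if }\beta\ge a,\\ N(w)&=\min\{w,\ N_0(w/N_0)^{1-\beta/a}\},& D&=n,&&\text{if }\beta<a.\end{aligned} \tag{2}$$

Then $N(D)=N(n)=N_*$. Set

$$m=\kappa^{-d/\gamma},\qquad \lambda=\log\frac{en}{D},\qquad S=\frac{\kappa^2N_*}{\sqrt{m\lambda}},\qquad R=\frac1{\kappa^2}+\frac{m}{\kappa^4N_*}. \tag{3}$$

Here $S$ is the signal-to-noise ratio. If $S\ge2$, then $R\le N_*$, and we let $r\in[1,D]$ be the smallest solution of $N(r)=R$:

$$r=\begin{cases}R,&R\le N_0,\\ N_0(R/N_0)^{a/(a-\beta)},&R>N_0\quad(\text{possible only if }\beta<a).\end{cases} \tag{4}$$

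**The pilot fit.** Fix a small constant $\varepsilon>0$. Let $\bar w$ be the largest dyadic number not exceeding $D\min\{\varepsilon^{1/\beta},1/(64q)\}$. For dyadic $w\in[2,\bar w]$, let $h(w)$ be the largest dyadic $h\le n^{-1/d}$ with $h^\alpha\omega(w)\le\varepsilon\kappa$. Partition $[0,1]^d$ into *cells* of side $h(w)$.

We treat even and odd times separately. For a parity $\iota\in\{0,1\}$, the *pilots* are the observations of that parity with $t\le n/8$.

- If $\alpha\le1$, a cell is *usable* when it contains a pilot. On it, $\hat f$ equals $V_t$ for the first such pilot.
- If $\alpha>1$, fix disjoint small balls in the unit cube, centered at a unisolvent set for polynomials of degree at most $\lceil\alpha\rceil-1$. By continuity, the balls can be chosen so that any selection of one point from each has uniformly bounded Lagrange polynomials. A cell is *usable* when each rescaled ball contains a pilot. On it, $\hat f$ interpolates the first pilot of each ball.

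**The contrasts.** Partition the cube also into *blocks* $B_1,\dots,B_M$. Their side is the largest dyadic number not exceeding $c_\varepsilon\kappa^{1/\gamma}$, with $c_\varepsilon$ from Lemma B.1. Equip $\mathcal H^M$ with the inner product $\langle v,v'\rangle=M^{-1}\sum_\ell\langle v_\ell,v'_\ell\rangle_{\mathcal H}$.

For given $\iota$ and $w$, let $\Omega_\ell$ be the union of the usable cells in $B_\ell$. Define $\tilde V_t\in\mathcal H^M$ by

$$(\tilde V_t)_\ell=\frac{\mathbb I\{x_t\in\Omega_\ell\}}{\operatorname{vol}(\Omega_\ell)}\big(V_t-\hat f(x_t)\big),$$

with $0/0=0$, and put

$$\Gamma^\iota(s,w)=\frac2w\sum_{\substack{s<t\le s+w\\ t\equiv\iota\ (\mathrm{mod}\ 2)}}\ \sum_{i=0}^q(-1)^i\binom qi\tilde V_{t-4iw}. \tag{5}$$

For $\beta\le1$ this is a difference of two window averages. The scan statistic is

$$\hat\Delta(s)=\langle\Gamma^0(s,\bar w),\Gamma^1(s,\bar w)\rangle .$$

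### 4.2 Solution to the localization task

The first large value of $\hat\Delta$ locates $\tau$ to within $\bar w$. The next window estimates the direction of the change. We then halve the window repeatedly and project on this direction, recomputing the pilot fit for each window length.

---

**Algorithm 1** Detection and localization under covariate drift

**input:** observations, parameters $(\alpha,\beta,\gamma,L,\kappa)$, constants $\varepsilon$ and $C_2\ge2$.

**detection:** let $\hat\tau$ be the smallest multiple $s$ of $\bar w$ in $[n/4,\,3n/4+\bar w]$ with $\hat\Delta(s)>\kappa^2/10$. If there is none, accept $H_0$ and stop. Otherwise reject $H_0$.

**localization:** set $\hat v=\Gamma^0(\hat\tau+\bar w,\bar w)$ and $\hat\Delta_*=\hat\Delta(\hat\tau+\bar w)$.

**for** $w=\bar w/2,\bar w/4,\dots$, while $w\ge C_2r$, **do**

&emsp;replace $\hat\tau$ by the smallest $s\in\{\hat\tau-2w,\hat\tau-w,\dots,\hat\tau+2w\}$ with $\langle\hat v,\Gamma^1(s,w)\rangle>\hat\Delta_*/50$, if there is one.

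**end for**

**output:** $\hat\tau$.

---

**Complexity.** Each contrast is a linear combination of $O(w)$ of the $V_t$. All inner products can therefore be computed from $k_Y$, in total time $O(n^2)$. The distributional algorithm of [1] takes $O(n^3)$.

## 5 Theory

All proofs are in the Appendix.

**Assumption 1** (covariate densities). *$1/2\le p_t(x)\le2$ for all $t$ and $x$.*

**Assumption 2** (gradual drift). *For all $x$ and all integers $w\ge1$ and $qw<t\le n$,*

$$\Big|\sum_{i=0}^q(-1)^i\binom qi p_{t-iw}(x)\Big|\le\omega(w).$$

**Assumption 3** (smoothness). *$f_0\in\Sigma(\alpha)$ and $g\in\Sigma(\gamma)$, where $\alpha\ge0$ and $d/4<\gamma<\infty$.*

**Assumption 4** (kernel). *$k_Y$ is measurable, positive definite and not constant, $k_Y(y,y)\le1$ for all $y$, and $\mathcal H$ is separable.*

**Remark 5.1.** For $\beta\le1$, Assumption 2 reads $|p_t(x)-p_s(x)|\le L(|t-s|/n)^\beta$. No smoothness of $p_t$ in $x$ is required.

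Let $\mathcal P_0$ be the set of laws satisfying $H_0$ and Assumptions 1–4. Let $\mathcal P_1(\kappa)$ be the set of laws satisfying $H_A$, Assumptions 1–4 and $\|g\|_2\ge\kappa$. Fix $\delta\in(0,1/4)$. The positive constants below depend only on $(d,\alpha,\beta,\gamma,\delta,k_Y)$. In particular, they do not depend on $L$ or $\kappa$.

**Theorem 5.1** (upper bounds). *Suppose that $\beta\ge a$, or $\alpha\le1$, or $N_0=n$. There are constants $\varepsilon,C_1,C_2,n_0$ such that Algorithm 1 has the following properties whenever $n\ge n_0$ and $S\ge C_1$.*

*(1) Under every law in $\mathcal P_0$, it rejects with probability at most $\delta$.*

*(2) Under every law in $\mathcal P_1(\kappa)$, with probability at least $1-\delta$, it rejects and $|\hat\tau-\tau|\le2C_2r$.*

**Theorem 5.2** (lower bounds). *Suppose that $\beta\ne a$. There are constants $c_1,c,\kappa_0,n_0$ such that the following hold for $n\ge n_0$.*

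*(1) If $S\le c_1$, then every test $\phi$ and every estimator $\hat\tau$ satisfy*

$$\sup_{\mathcal P_0}\mathbb E\phi+\sup_{\mathcal P_1(\kappa)}\mathbb E(1-\phi)\ge1-\delta,\qquad \sup_{\mathcal P_1(\kappa)}\mathbb P(|\hat\tau-\tau|\ge n/8)\ge\tfrac12-\delta .$$

*(2) If $S\ge2$ and $\kappa\le\kappa_0$, then every estimator satisfies*

$$\sup_{\mathcal P_1(\kappa)}\mathbb P(|\hat\tau-\tau|\ge cr)\ge\tfrac12-\delta .$$

Where both theorems apply, the detection boundary is $S\asymp1$, and above it the minimax localization error is of order $r$.

**Corollary 5.3.** *Let $\beta\ne a$ and $\theta=2\gamma/(4\gamma+d)$. If $L=0$, the smallest detectable change is of order $n^{-\theta}$. If $L=1$, it is of order*

$$\begin{cases}n^{-\theta},&a\ge\theta,\\[2pt] n^{-\theta\frac{a+\beta}{\theta+\beta}}(\log n)^{\frac{\theta\beta}{2(\theta+\beta)}},&a<\min(\theta,\beta),\\[2pt] n^{-\frac{2a\theta}{a+\theta}},&\beta<a<\theta\ \text{ and }\ \alpha\le1.\end{cases}$$

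To obtain this, write $S=\kappa^{1/\theta}N_*/\sqrt\lambda$ and solve $S\asymp1$ using (1). At the solution, $\lambda\asymp\log n$ in the second case and $\lambda\asymp1$ in the others. Since $\theta<1/2$, the first two cases cover every $\alpha$ once $\beta\ge1/2$.

**Remark 5.2** (conditional versus joint methods). If $L=0$ or $\alpha=0$, the proof of Theorem 5.1 also works with $\hat f=0$ and $\Omega_\ell=B_\ell$. The contrast (5) is then a difference of kernel embeddings of the *joint* law of $(x_t,y_t)$. So for i.i.d. covariates, no method improves on the rates of a joint statistic. For $L=1$ and an unrestricted baseline, the best detection exponent is $\theta\beta/(\theta+\beta)$, again attained by a joint statistic. Every $\alpha>0$ in Corollary 5.3 gives a strictly larger exponent.

**Remark 5.3** (when gradualness helps). In the third case of Corollary 5.3, the detection rate does not depend on $\beta$. The localization rate does. For example, if $L=1$, $\kappa^2N_*\ge m$ and $\kappa^2N_0\le1$, then (4) gives

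$$r\asymp\big(\kappa^{2a+1}n^{a+\beta}\big)^{-1/(a-\beta)}$$

in place of the familiar $\kappa^{-2}$.

**Remark 5.4** (a jump at the boundary). In the second case, the localization error is of order $n$ when $S\le c_1$. When $S=C_1$ it is of order $N_0/\log n$, which is smaller by a power of $n$. Multiplying $\kappa$ by a constant moves from $S=c_1$ to $S=C_1$.

**Remark 5.5** (why a maximum appears). A drift at a fine spatial scale is hard to expose, because few observations are close enough to be compared. The baseline varies little at that scale, however, so the drift must be large to conceal the change, and it takes a long time to build up. A drift at a coarse scale builds up quickly but is easier to expose. The least favorable drift uses a coarse scale next to $\tau$ and hands over to finer scales farther away. The information leaked by the successive scales forms a geometric series, and the sign of $\beta-a$ decides which end dominates.

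## 6 Conclusion and Discussion

We have determined the minimax cost of gradual covariate drift for detecting and localizing a change in a conditional distribution. Three parameter ranges remain incomplete.

- On the line $\beta=a<\theta$ we obtain the detection exponent but not the exact order. Theorem 5.1 applies there, and Theorem 5.2 applies to the subclass with any slightly larger $\beta$.
- When $\alpha>1$, $\beta<a$ and $N_0<n$, the lower bound holds, but we do not match it. The results of [19] suggest that a rough design costs more there.
- Changes with $\gamma\le d/4$ are not covered.

The procedure also assumes independent observations and known class parameters, and its constants have not been calibrated for practical use.

## References

[1] L. Nie and D. Nicolae. Detection and localization of changes in conditional distributions. NeurIPS, 2022.

[2] M. Mohr and N. Neumeyer. Consistent nonparametric change point detection combining CUSUM and marked empirical processes. arXiv:1901.08491.

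[3] M. Mohr and L. Selk. Estimating change points in nonparametric time series regression models. arXiv:1909.07178.

[4] P. Bastian, T. Kutta and S. Langer. Sequential monitoring of concept drift with neural networks. arXiv:2612.01521.

[5] W. Wu and Z. Zhou. Gradient-based structural change detection for nonstationary time series M-estimation. Ann. Statist., 2018.

[6] K. Oda. What changed? Drift detection with real, virtual, and incomparable diagnosis. arXiv:2609.27865.

[7] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. arXiv:2010.11470.

[8] O. H. Madrid Padilla, Y. Yu, D. Wang and A. Rinaldo. Optimal nonparametric multivariate change point detection and localization. arXiv:1910.13289.

[9] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. J. Nonparametr. Stat., 2018.

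[11] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. IEEE Trans. Inform. Theory, 2024.

[12] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist., 2020.

[13] S. Lee, S. Cha and I. Kim. General frameworks for conditional two-sample testing. arXiv:2410.16636.

[14] M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. Ann. Statist., 2021.

[15] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.

[16] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. Electron. J. Stat., 2009.

[17] E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. Ann. Statist., 2024.

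[18] S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

[19] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

[21] J. D. Angrist and M. Rokkanen. Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. J. Amer. Statist. Assoc., 2015.

[22] H. Zhao and X. Song. Regression discontinuity in time. arXiv:2612.42106.

[23] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

[24] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. Random Structures Algorithms, 1998.

## Appendix A: Preliminaries

Throughout, $n$ is large, and $c,C$ denote positive constants that may change from line to line. All bounds are uniform in $L$ and $\kappa$. We use Bernstein's inequality and the following two results.

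**(F1)** Talagrand's inequality [23]. Let $Z$ be a sum of independent centered vectors in a separable Hilbert space, each of norm at most $B$. Suppose $\mathbb E\langle v,Z\rangle^2\le\sigma^2\|v\|^2$ for all $v$. Then $\|Z\|\le2\mathbb E\|Z\|+C\sigma\sqrt z+CBz$ with probability at least $1-e^{-z}$.

**(F2)** Balls and bins [24]. Let independent points fall into disjoint bins. Attach to each of several disjoint groups of bins a $[0,B]$-valued nondecreasing function of the indicators of which points fall in those bins. These variables are negatively associated, so their sum $U$ satisfies

$$\mathbb P(U\le\mathbb EU/2)\le e^{-\mathbb EU/(8B)},\qquad \mathbb P(U\ge2\mathbb EU+Bz)\le e^{-z}.$$

Let $\rho=1$ if $\beta\ge a$, and $\rho=1-\beta/a$ otherwise. By (2),

$$(w'/w)^\rho\le N(w')/N(w)\le w'/w\qquad(0<w\le w'\le D). \tag{6}$$

**Lemma A.1.** *If $S$ is bounded below by a positive constant, then for large $n$,*

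$$N_*/m\ge n^c,\qquad \kappa^2N_*\ge n^c,\qquad \lambda\le\log(en).$$

*Proof.* Fix a small $c'>0$. If $\kappa\ge n^{-c'}$, then $m\le n^{4c'}$ and $N_*\ge N_0\ge n^{1-c'/\beta}$, which gives the first two bounds. If $\kappa<n^{-c'}$, use $N_*/m\ge S\kappa^{-(2-d/(2\gamma))}$, $\kappa^2N_*\ge S\kappa^{-d/(2\gamma)}$ and $\gamma>d/4$. Finally, $D\ge N_*\ge1$. ∎

## Appendix B: Proof of Theorem 5.1

In this appendix, only constants with a subscript $\varepsilon$, and $C_1,C_2,n_0$, depend on $\varepsilon$.

### B.1 The contrasts

**Lemma B.1.** *There is $c_\varepsilon>0$ with the following property. If $g\in\Sigma(\gamma)$, $\|g\|_2\ge\kappa$, and the blocks have dyadic side at most $c_\varepsilon\kappa^{1/\gamma}$, then*

$$\frac1M\sum_\ell\ \sup_{x,x'\in B_\ell}\|g(x)-g(x')\|_{\mathcal H}^2\le\varepsilon^2\|g\|_2^2 .$$

*Proof.* Let $\varepsilon'$ be small. Partition the cube into cubes $Q$ whose side $h_0$ is the largest dyadic number at most $(\varepsilon'\kappa)^{1/\gamma}$. On each $Q$, a Taylor polynomial $P_Q$ approximates $g$ within $C\varepsilon'\kappa$. Equivalence of norms for polynomials of bounded degree, applied to each coordinate in $\mathcal H$, gives

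$$\sup_Q\|\nabla P_Q\|^2\le Ch_0^{-2}\operatorname{avg}_Q\|P_Q\|_{\mathcal H}^2 .$$

On a block of side at most $\varepsilon'h_0$ inside $Q$, the squared oscillation of $g$ is therefore at most $C\varepsilon'^2(\kappa^2+\operatorname{avg}_Q\|g\|_{\mathcal H}^2)$. Average over the blocks and take $\varepsilon'=\varepsilon/C$. ∎

Thus $M\le C_\varepsilon m$, and by Lemma A.1 the cells refine the blocks. If $\bar g\in\mathcal H^M$ is the vector of block averages of $g$, then

$$(1-\varepsilon^2)\|g\|_2^2\le\|\bar g\|^2\le\|g\|_2^2. \tag{7}$$

Put $\pi(w)=nh(w)^d\le1$. If $\beta\ge a$ or $N_0=n$, then $\omega(w)\le\varepsilon\omega(N_0)\le\varepsilon\kappa n^a$ for $w\le\bar w$, so $\pi(w)\ge2^{-d}$. In the remaining case, $0<\alpha\le1$ and $\omega(w)=\kappa n^a(w/N_0)^\beta$. In both cases,

$$w\,\pi(w)\ge N(w)/C_\varepsilon. \tag{8}$$

Each cell is usable with probability at least $c\pi(w)$. For $\alpha\le1$ this follows from $p_t\ge1/2$. For $\alpha>1$, assign a separate constant fraction of the pilots to each ball and use $\pi(w)\ge2^{-d}$.

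By (F2) and Lemma A.1, with probability $1-o(1)$ every block has at least $cn/M$ usable cells, for both parities and all $w$. On this event, $\operatorname{vol}(\Omega_\ell)\ge c\pi(w)/M$. **From now on we condition on pilot covariates in this event.** The two parities remain independent.

Call $(s,w)$ *clean* if $H_0$ holds or $s+w\le\tau$. Call it *full* if $\tau\le s\le\tau+3w$. In a full contrast, exactly the terms with $i=0$ in (5) come after the change.

**Lemma B.2.** *Write $\Gamma^\iota(s,w)=\mu+Z$ with $\mathbb EZ=0$.*

*(a) If $(s,w)$ is clean, then $\|\mu\|\le C\varepsilon\kappa$. If it is full, then $\|\mu-(\bar p_\ell\bar g_\ell)_\ell\|\le C\varepsilon\|g\|_2$ for some numbers $\bar p_\ell\in[1/2,2]$.*

*(b) For fixed $v$, $\ \mathbb E\langle v,Z\rangle^2\le C_\varepsilon\|v\|^2/N(w)$ and $\mathbb E\|Z\|^2\le C_\varepsilon m/N(w)$.*

*(c) For fixed $v$ and $1\le z\le N(w)/m$, with probability at least $1-Ce^{-z}$,*

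$$|\langle v,Z\rangle|\le C_\varepsilon\|v\|\sqrt{z/N(w)},\qquad \|Z\|\le C_\varepsilon\sqrt{(m+z)/N(w)} .$$

*Proof.* Let $\bar f=\mathbb E\hat f$. The pilots precede the change, and the interpolation reproduces polynomials with bounded weights. Hence $\|\hat f\|_{\mathcal H}\le C$ and $\|\bar f-f_0\|_{\mathcal H}\le Ch(w)^\alpha$ on usable cells.

Let $\tilde p(x)$ be the expression (5) with $p_t(x)$ in place of $\tilde V_t$. By Assumption 2, $|\tilde p|\le C\omega(w)$. The baseline contributes $\operatorname{avg}_{\Omega_\ell}[(f_0-\bar f)\tilde p]$ to $\mu_\ell$, and this has norm at most $C\varepsilon\kappa$.

A clean contrast has no other contribution. A full contrast also has $\operatorname{avg}_{\Omega_\ell}[g\bar p]$, where $\bar p$ is an average of the densities $p_t$. Put $\bar p_\ell=\operatorname{avg}_{\Omega_\ell}\bar p$ and apply Lemma B.1. This proves (a).

Next write $Z=Z'+Z''$, where $Z''$ is the conditional mean of $Z$ given the pilot responses. Given these responses, $Z'$ is a sum of $O(w)$ independent centered vectors, each of norm at most $C\sqrt M/(w\pi(w))$. Moreover,

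$$\mathbb E\langle v,Z'\rangle^2\le\frac Cw\sum_\ell\frac{\|v_\ell\|_{\mathcal H}^2}{M^2\operatorname{vol}(\Omega_\ell)}\le\frac{C\|v\|^2}{w\pi(w)},\qquad \mathbb E\|Z'\|^2\le\frac Cw\sum_\ell\frac1{M\operatorname{vol}(\Omega_\ell)}\le\frac{CM}{w\pi(w)} .$$

We also have $Z''_\ell=\operatorname{avg}_{\Omega_\ell}[(\bar f-\hat f)\tilde p]$. This is an average of at least $cn/M$ bounded centered terms, one for each usable cell, and the terms of all cells are independent. So $Z''$ obeys the same three bounds with $n$ in place of $w\pi(w)$, and $n\ge w\pi(w)$.

Now (8) gives (b). Bernstein's inequality and (F1) give (c), because $z\sqrt m/N(w)\le\sqrt{z/N(w)}$. ∎

### B.2 Detection

Take $z=\lambda+C_\varepsilon$. Lemma A.1 and $N(\bar w)\ge N_*/C_\varepsilon$ allow us to use Lemma B.2(c) at $w=\bar w$. Apply it to the three random terms of $\langle\mu^0+Z^0,\mu^1+Z^1\rangle$, conditioning on $Z^0$ for the term $\langle Z^0,Z^1\rangle$.

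There are at most $C_\varepsilon n/D$ scan positions, counting one beyond the last. So with probability at least $1-\delta/3$, at all of them,

$$|\hat\Delta(s)-\langle\mu^0,\mu^1\rangle|\le C_\varepsilon\sqrt{\frac{\lambda}{N_*}}\big(\|\mu^0\|+\|\mu^1\|\big)+C_\varepsilon\frac{\sqrt{m\lambda}+\lambda}{N_*} .$$

For large $C_1$ and $n$, Lemma A.1 bounds the right side by $\varepsilon\kappa(\|\mu^0\|+\|\mu^1\|)+\varepsilon\kappa^2$. By Lemma B.2(a) and (7), for small $\varepsilon$,

$$\hat\Delta(s)<\kappa^2/10\ \text{ at clean positions},\qquad \|g\|_2^2/5\le\hat\Delta(s)\le5\|g\|_2^2\ \text{ at full positions}. \tag{9}$$

This proves part (1).

Under the alternative, let $s_*$ be the first multiple of $\bar w$ with $s_*\ge\tau$. It is full, and every position $s\le s_*-2\bar w$ is clean. Hence the algorithm rejects, with $\hat\tau\in\{s_*-\bar w,s_*\}$, and $|\hat\tau-\tau|\le\bar w$.

### B.3 Localization

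The position $\hat\tau+\bar w$ is one of the two full positions $s_*$ and $s_*+\bar w$. By (9), the threshold $\hat\Delta_*/50$ lies in $[\|g\|_2^2/250,\ \|g\|_2^2/10]$.

Fix $s'\in\{s_*,s_*+\bar w\}$ and a clean or full $(s,w)$. By Lemma B.2(a), the mean of $\langle\Gamma^0(s',\bar w),\Gamma^1(s,w)\rangle$ is at most $C\varepsilon\|g\|_2^2$ in the clean case. It is at least $(1/4-C\varepsilon)\|g\|_2^2$ in the full case. By Lemma B.2(b), the variance is at most

$$C_\varepsilon\big(\|g\|_2^2+m/N_*\big)/N(w).$$

So the deviation from the mean exceeds $\varepsilon\|g\|_2^2$ with probability at most $C_\varepsilon R/N(w)$.

Take a union bound over both values of $s'$, over dyadic $w\in[C_2r,\bar w/2]$, and over the clean or full multiples $s$ of $w$ within $4w$ of $\tau$. There are at most nine such $s$ for each $w$. By (6) and $N(r)=R$, the total probability is at most $C_\varepsilon C_2^{-\rho}$, which is below $\delta/3$ for large $C_2$.

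Outside this event we argue by induction. Suppose that before step $w$, the estimate $\hat\tau$ is a multiple of $2w$ with $|\hat\tau-\tau|\le2w$. The five candidates lie within $4w$ of $\tau$ and include the first multiple of $w$ that is at least $\tau$. That candidate is full and exceeds the threshold. No clean candidate does. Hence $|\hat\tau-\tau|\le w$ after the step. The last window used is shorter than $2C_2r$, which proves part (2). ∎

## Appendix C: Proof of Theorem 5.2

The ratio $S$ is continuous and increasing in $\kappa$, it tends to infinity for fixed $\kappa$, and $\mathcal P_1(\kappa)$ shrinks as $\kappa$ grows. In part (1) we may therefore assume $S=c_1$. So in both parts $\kappa\le\kappa_0$, and Lemma A.1 applies.

We first choose a small constant $c_0$ and then a large constant $K\ge4$. The generic constants below do not depend on $c_1$, on $\kappa_0$, or on the level $j_1$ introduced in Section C.1.

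### C.1 The prior

**The change.** Choose $y_+,y_-\in\mathcal Y$ with different embeddings, and code them as $\pm1$. A response with conditional mean $u(x)$ then has conditional mean embedding equal to a constant plus $u(x)v_0$, where $0<\|v_0\|_{\mathcal H}\le1$.

Split the cube into $M=\lfloor c_0\kappa^{-1/\gamma}\rfloor^d\asymp m$ equal blocks $B_\ell$. Fix a smooth nonzero function $G$ with $0\le G\le1$, supported in $[1/4,3/4]^d$. Let $G_\ell$ be its rescaling to $B_\ell$. For independent uniform signs $\xi_\ell$, put

$$G_\xi=\sum_\ell\xi_\ell G_\ell,\qquad \kappa'=\frac{\kappa}{\|v_0\|_{\mathcal H}\|G\|_2} .$$

Then $g=\kappa'G_\xi v_0$ has norm $\kappa$ and lies in $\Sigma(\gamma)$ for small $c_0$. We take $\kappa_0$ small enough that $M\ge1$ and $\kappa'\le1/8$.

**A tree of time intervals.** Let $T_j=K^{-j}n/2$, and let $J$ be the largest $j\ge0$ with $T_j\ge K\max(N_0,1)$. The root, at level 0, is $[n/4,3n/4]$. A node at level $j<J$ has two children, namely its leftmost and rightmost subintervals of length $T_{j+1}$. The nodes at level $J$ are the *leaves*.

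Fix a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $\Psi_W$ be its rescaling to the node $W$. Set

$$\chi_{\rm root}=\Psi_{\rm root},\qquad \chi_W=\Psi_W-\Psi_{{\rm parent}(W)}\ \text{ otherwise}.$$

For $\tau$ in a leaf, let $\operatorname{path}(\tau)$ consist of that leaf and its ancestors. By telescoping,

$$\mathbb I\{t>\tau\}=\sum_{W\in\operatorname{path}(\tau)}\chi_W(t)+\operatorname{rem}_\tau(t), \tag{10}$$

where $|\operatorname{rem}_\tau|\le1$ and $\operatorname{rem}_\tau$ vanishes outside the leaf.

If no $j$ qualifies, we put $J=-1$, use no nodes, and call $[1,n]$ the leaf. Then (10) still holds. In every case a leaf has length at most $C\max(N_0,1)$. If $J\ge0$, then $N_0<n$, so

$$\kappa<n^{-a},\qquad \omega(T_j)=\kappa n^a(T_j/N_0)^\beta. \tag{11}$$

**Amplitudes and spatial scales.** Suppose $J\ge0$. Fix a level $j_1$, equal to 0 unless stated otherwise. Put

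$$\varpi_j=\big(1+\operatorname{dist}(j,\{0,j_1,J\})\big)^{-2},\qquad b_j=c_0\varpi_j\,\omega(T_j),\qquad A_j=\kappa'/b_j .$$

Note that $\sum_j\varpi_j\le10$.

If $\alpha>0$, let $h_j$ be the smallest dyadic number with $A_j\le c_0\varpi_jh_j^\alpha$. Consecutive weights differ by a factor of at most 4, so $K^\beta\ge16\cdot32^\alpha$ ensures $h_{j+1}\ge16h_j$. By (11),

$$nh_j^d\le C\varpi_j^{-2/a}(N_0/T_j)^{\beta/a}\le C,\qquad A_j\le Cn^{-a}. \tag{12}$$

If $\alpha=0$, take any dyadic $h_j\le n^{-3}$ with $h_{j+1}=16h_j$.

Group the nodes into *layers*. The root forms one layer, with mesh $h_0$. At level $j\ge1$, the left children form a layer with mesh $h_j$, and the right children form a layer with mesh $h_j/4$. Within a layer the functions $\chi_W$ have disjoint supports. The meshes of different layers differ by a factor of at least 4.

For a layer with mesh $h$, divide the cube into cells of side $h$. Group the cells into consecutive runs of four along the first axis. In each run, pair the first cell with the third and the second with the fourth. For a pair $i$, define:

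- $\psi_i$, equal to $1$ on its first cell, to $-1$ on its second, and to $0$ elsewhere;
- the box $\mathcal R_i$, the $h/4$-neighborhood of its run in the maximum norm;
- a smooth function $\varphi_i$ supported in $\mathcal R_i$, with $|\varphi_i|\le1$ and $\varphi_i=\psi_i$ on both cells, obtained by rescaling and translating a fixed function.

Within each layer,

$$\sum_i\psi_i(x)\varphi_i(x)=1\quad\text{for all }x, \tag{13}$$

and the boxes split into a bounded number of classes of disjoint boxes.

A pair *belongs* to block $\ell$ if $\mathcal R_i$ meets the support of $G_\ell$. Since $M\le n^{1-c}$, the box then lies inside $B_\ell$. We write $j(i)$ for the level of the layer of $i$.

**The drift.** Let $Q=\max(2,\lceil2/a\rceil)$, or $Q=2$ if $\alpha=0$. Let $\nu$ be a symmetric, finitely supported law whose moments $\nu_k$ equal the standard normal moments for $k\le Q+1$. A Gauss–Hermite rule provides one.

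Draw independent $\eta_{W,i}\sim\nu$, one for each node $W$ and each pair $i$ in the layer of $W$. Define the Riesz product

$$p_t(x)=\prod_{W,i}\big(1+b_{j(i)}\chi_W(t)\psi_i(x)\eta_{W,i}\big). \tag{14}$$

This drift is used under every hypothesis. The covariates therefore carry no information about $\tau$ or $\xi$.

**The baseline.** Draw further independent variables $\eta'_i\sim\nu$. If $\operatorname{path}(\tau)$ has a node $W$ in the layer of $i$, put $\eta_i^\tau=\eta_{W,i}$. Otherwise put $\eta^\tau_i=\eta'_i$. The coded response at time $t$ has conditional mean

$$u_t(x)=G_\xi(x)\Big[\kappa'\,\mathbb I\{t>\tau\}-\sum_iA_{j(i)}\eta_i^\tau\varphi_i(x)\Big]. \tag{15}$$

Under the null we omit the indicator, take the path to be empty, and set $\operatorname{rem}=0$.

**Lemma C.1.** *Every realization of this prior satisfies Assumptions 1–4.*

*Proof.* The factor of the finest layer in (14) averages to 1 on each cell of the next coarser layer. All other factors are constant on that cell. Removing the layers one at a time gives $\int p_t=1$.

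Fix $x$ and regard the factors as functions of $t/n\in[0,1]$. By disjointness of supports, the factor of a layer at level $j$ differs from 1 by a function whose full $\beta$-Hölder norm is at most

$$Cb_j(n/T_j)^\beta=Cc_0\varpi_jL .$$

This norm is submultiplicative up to a constant. So $t/n\mapsto p_t(x)-1$ has norm at most $Cc_0L$, with $C$ independent of $K$. Assumptions 1 and 2 follow for small $c_0$.

If $\alpha>0$, the contribution of a layer at level $j$ to the baseline has derivatives of order $k$ bounded by $C_kA_jh_j^{-k}$. Its $\alpha$-Hölder norm is thus at most $CA_jh_j^{-\alpha}\le Cc_0\varpi_j$, with $C$ independent of $K$. Summing gives $f_0\in\Sigma(\alpha)$ and $|u_t|\le1$.

If $\alpha=0$, only $|u_t|\le1$ is needed. By (11), $\sum_jA_j\le Cc_0^{-1}\sum_{k\ge1}k^2K^{-\beta k}$, which is small for large $K$. ∎

### C.2 Counting close observations

Let $n_i$ be the number of covariates in $\mathcal R_i$. For a pair $i$ that belongs to a block, and a node $W$ in its layer, call $(W,i)$ *active* if $n_i\ge2$ and some $x_t\in\mathcal R_i$ has $\chi_W(t)\ne0$. Let $U_{\ell,W}$ be the sum of $n_i^5$ over the active $(W,i)$ with $i$ belonging to block $\ell$.

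Put $I_j=\varpi_j^{-2}T_jnh_j^d$ if $\alpha>0$, and $I_j=0$ if $\alpha=0$. For $\alpha>0$, (12) gives

$$I_j\le C\varpi_j^{-2-2/a}N_0(T_j/N_0)^{1-\beta/a}. \tag{16}$$

If $\beta>a$, the last factor decays geometrically in $J-j$. If $\beta<a$, it decays geometrically in $j$. The inverse weights grow only polynomially away from the levels $0$, $j_1$ and $J$. Hence

$$\sum_{j\ge k}I_j\le CN(T_k)\qquad\text{for }k\in\{0,j_1\}. \tag{17}$$

This is where $\beta\ne a$ is used.

**Lemma C.2.** *There is an event $\mathcal E$ of probability $1-o(1)$, determined by the covariates, such that for all blocks $\ell$, levels $j$ and nodes $W$ at level $j$,*

$$\varpi_j^{-2}\,\mathbb E[U_{\ell,W}\mathbb I_{\mathcal E}]\le CI_j/M. \tag{18}$$

*On $\mathcal E$, every $n_i\le\log n$ (and $n_i\le1$ if $\alpha=0$), and for every leaf,*

$$\varpi_j^{-2}U_{\ell,W}\le CI_j/M+(\log n)^C,\qquad \#\{t\in\text{leaf}:x_t\in B_\ell\}\le CN_*/M. \tag{19}$$

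*Proof.* Given $\eta$, the covariates are independent with densities at most 2. The bound for leaves follows from Chernoff's inequality and Lemma A.1.

If $\alpha=0$, some box contains two covariates with probability $O(n^{-1}\log n)$. Otherwise all $U_{\ell,W}$ vanish.

Let $\alpha>0$. By (12), each $n_i$ has bounded mean, so $\mathbb P(n_i>\log n)\le(C/\log n)^{\log n}$. There are only polynomially many boxes, since $h_j^\alpha\ge\kappa\ge n^{-1/2}$. This gives the bound on $n_i$.

The function $\chi_W$ is nonzero at no more than $CT_j$ observation times. A union bound over the two observations that make $(W,i)$ active gives

$$\mathbb E\big[n_i^5\,\mathbb I\{(W,i)\text{ active}\}\mid\eta\big]\le CT_jn\,h_j^{2d}.$$

At most $C/(Mh_j^d)$ pairs of the layer belong to a block, which proves (18).

For (19), apply (F2) in each class of disjoint boxes to the variables $\min(n_i,\log n)^5\,\mathbb I\{(W,i)\text{ active}\}$, with $z=C\log n$. Then take a union bound over $\ell$ and $W$, and use $\varpi_j^{-1}\le C\log^2n$. ∎

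### C.3 Reduction to a Gaussian experiment

Fix covariates in $\mathcal E$, and write $e_{W,i,t}=b_{j(i)}\chi_W(t)\psi_i(x_t)$. By (14), the $\eta_{W,i}$ remain independent given the covariates. The posterior of $\eta_{W,i}$ is proportional to

$$\prod_t(1+e_{W,i,t}\,\eta)\ \nu(d\eta).$$

Let $\bar\eta_{W,i}$ be its mean. We claim that, for $1\le k\le Q$,

$$|\bar\eta_{W,i}|\le Cb_{j(i)}n_i,\qquad \big|\mathbb E[(\eta_{W,i}-\bar\eta_{W,i})^k\mid x_1,\dots,x_n]-\nu_k\big|\le C(b_{j(i)}n_i)^2. \tag{20}$$

Put $s=b_{j(i)}n_i$ and $\bar e=\sum_te_{W,i,t}$. If $s>1$, the claim holds because $\nu$ has bounded support. If $s\le1$, the posterior density with respect to $\nu$ is $1+\bar e\eta+O(s^2)$. Thus $\bar\eta_{W,i}=\bar e+O(s^2)$, and the $k$-th central moment equals

$$\nu_k+\bar e\,(\nu_{k+1}-k\nu_{k-1})+O(s^2).$$

The middle term vanishes for normal moments, which proves (20).

For a pair $i$ that belongs to a block, define

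$$c_{W,i,t}=A_{j(i)}(\bar\eta_{W,i}-e_{W,i,t})\varphi_i(x_t).$$

These numbers depend only on the covariates, and $|c_{W,i,t}|\le C\kappa n_i$ by (20). They vanish unless $(W,i)$ is active. Indeed, if $x_t$ is alone in $\mathcal R_i$, then $\bar\eta_{W,i}=e_{W,i,t}$ exactly. If no observation in $\mathcal R_i$ has $\chi_W\ne0$, both terms are zero.

For $i$ belonging to block $\ell$, put $\zeta_i=\xi_\ell(\eta_{W,i}-\bar\eta_{W,i})$ if the path has a node $W$ in the layer of $i$. Otherwise put $\zeta_i=\xi_\ell\eta'_i$. Given the covariates, $\tau$ and $\xi$, the $\zeta_i$ are independent, bounded and centered.

By (13), $\sum_iA_{j(i)}e_{W,i,t}\varphi_i(x_t)=\kappa'\chi_W(t)$ for every node $W$. Combining this with (10) and (15), we obtain for $x_t\in B_\ell$

$$u_t(x_t)=G_\ell(x_t)\Big[\xi_\ell\kappa'\operatorname{rem}_\tau(t)-\sum_{(W,i)\text{ active}}\xi_\ell\,\mathbb I\{W\in\operatorname{path}(\tau)\}\,c_{W,i,t}-\sum_iA_{j(i)}\zeta_i\varphi_i(x_t)\Big], \tag{21}$$

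where the sums run over pairs belonging to block $\ell$. The step has now cancelled everywhere except in the leaf and in the active boxes.

Consider an auxiliary experiment that reveals the following variables. They are independent given the covariates, $\tau$, $\xi$ and $\zeta$. Here $\Phi$ is the standard normal distribution function and $C_3$ is a large constant.

1. For each $t$ with $x_t\in B_\ell$, a variable $Z_t\sim\mathcal N\big(\xi_\ell\Phi^{-1}(\tfrac12+2\kappa'\operatorname{rem}_\tau(t)),\,1\big)$.
2. For each active $(W,i)$ in block $\ell$ and each $x_t\in\mathcal R_i$, a variable $Z_{W,i,t}\sim\mathcal N\big(\xi_\ell\sigma_i\mathbb I\{W\in\operatorname{path}(\tau)\},\,1\big)$, where $\sigma_i=C_3\kappa n_i^2/\varpi_{j(i)}$.
3. If $\alpha>0$, for each pair $i$ belonging to a block and each $x_t\in\mathcal R_i$, a *bit* $Y_{i,t}\in\{\pm1\}$ with mean $(\log n)^2A_{j(i)}\zeta_i$. This mean is $o(1)$ by (12).

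**Lemma C.3.** *On $\mathcal E$, the responses can be generated from the covariates and the auxiliary variables, by a rule that does not depend on the hypothesis.*

*Proof.* Let $\alpha>0$. For $x_t\in B_\ell$, set

$$\hat u_t=G_\ell(x_t)\Big[\frac{\operatorname{sign}Z_t}4-\sum_{(W,i)\text{ active}}c_{W,i,t}\frac{\operatorname{sign}Z_{W,i,t}}{2\Phi(\sigma_i)-1}-\sum_i\frac{\varphi_i(x_t)Y_{i,t}}{(\log n)^2}\Big],$$

summing over the pairs of block $\ell$ with $x_t\in\mathcal R_i$.

In each layer, $x_t$ lies in a bounded number of boxes, and box $i$ is active for at most $n_i$ nodes. Also $\sigma_i\le1$ by (11), so $2\Phi(\sigma_i)-1\ge c\sigma_i$. The middle sum is therefore at most $CC_3^{-1}\sum_j\varpi_j\le1/4$ in absolute value. The last sum is $O(1/\log n)$. Hence $|\hat u_t|\le1$.

Given the covariates, $\tau$, $\xi$ and $\zeta$, the $\hat u_t$ are independent. By (21) their means are $u_t(x_t)$. Independent signs drawn with means $\hat u_t$ thus have the law of the responses.

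If $\alpha=0$, nothing is active, and each $\zeta_i$ enters (21) for at most one $t$. After averaging over $\zeta$, the responses are independent with means given by the first term of (21). So $\hat u_t=G_\ell(x_t)\operatorname{sign}(Z_t)/4$ works. ∎

It now suffices to bound total variation distances in the auxiliary experiment. Given the covariates and $\tau$, its blocks are independent. The Gaussian variables of block $\ell$ form a vector with law $\mathcal N(\xi_\ell v_\ell(\tau),\mathrm{Id})$, and $v_\ell=0$ under the null. By (17), (19) and Lemma A.1,

$$|v_\ell(\tau)|^2\le C\kappa^2N_*/M, \tag{22}$$

where $|\cdot|$ is the Euclidean norm. The next lemma shows that the bits carry very little information.

**Lemma C.4.** *Fix covariates in $\mathcal E$, and fix $\tau$ and $\xi$. The bits of a pair $i$ have their null law unless $(W,i)$ is active for some $W\in\operatorname{path}(\tau)$. In that case, their Kullback–Leibler divergence from the null law is at most $\kappa^4(\log n)^C$.*

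*Proof.* Put $A=(\log n)^2A_{j(i)}$. With respect to the uniform law, the bits have density $\mathbb E\prod_t(1+A\zeta_iY_{i,t})$, where the expectation is over $\zeta_i$. Under the null, $\zeta_i\sim\nu$, and this density is at least $1/2$ by (12). Parseval's identity bounds the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, by

$$2\sum_{k=2}^{n_i}\binom{n_i}kA^{2k}\big(\mathbb E\zeta_i^k-\nu_k\big)^2 .$$

The term $k=1$ is absent because $\zeta_i$ is centered. The sum vanishes if $n_i\le1$ or $\zeta_i\sim\nu$, which proves the first claim.

By (20) and the symmetry of $\nu$, the terms with $k\le Q$ total at most $(A_{j(i)}b_{j(i)})^4(\log n)^C=\kappa'^4(\log n)^C$. The remaining terms total at most

$$2\sum_{k>Q}(Cn_iA^2)^k\le n^{-aQ}\le n^{-2}\le\kappa^4 .\qquad∎$$

Together with (17) and (19), this shows that for all $\tau$, $\xi$ and $\ell$,

$$\mathrm{KL}\big(\text{bits of block }\ell\ \big\|\ \text{their null law}\big)\le\kappa^4(\log n)^CN_*/M. \tag{23}$$

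### C.4 Proof of part (1)

Here $\kappa^4N_*^2=c_1^2m\lambda$. The sum of (23) over the blocks is at most $(\log n)^Cm/N_*=o(1)$. By Pinsker's inequality, we may give all the bits their null law at a cost $o(1)$ in total variation. They can then be discarded.

Put a prior on $\tau$, and let $\tau'$ be an independent copy. The $\chi^2$ divergence of the Gaussian mixture from the null satisfies

$$1+\chi^2=\mathbb E\prod_\ell\cosh\langle v_\ell(\tau),v_\ell(\tau')\rangle\le\mathbb E\exp\Big(\frac12\sum_\ell\langle v_\ell(\tau),v_\ell(\tau')\rangle^2\Big). \tag{24}$$

By (22), the exponent never exceeds $Cc_1^2\lambda$. We define a *left* and a *right* prior on $\tau$, distinguishing two cases according to a large constant $\lambda_0$.

*Case $\lambda\le\lambda_0$.* Take the point masses at $\lceil n/4\rceil$ and $\lfloor3n/4\rfloor$. Both points lie in leaves, and for each, $\chi^2\le e^{Cc_1^2\lambda_0}-1$.

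*Case $\lambda>\lambda_0$.* Then $\beta>a$, $N_*=N_0$ and $J\asymp\lambda$. Choose one integer in each leaf. The left prior is uniform on the integers chosen under the left child of the root, and the right prior is defined likewise.

The paths of $\tau$ and $\tau'$ share a node of level at least $J/2$ with probability at most $2^{1-J/2}\le e^{-c\lambda}$. If they do not, only the shared nodes of levels below $J/2$ contribute to the inner product. Then (16), (19) and Lemma A.1 give

$$0\le\langle v_\ell(\tau),v_\ell(\tau')\rangle\le C\kappa^2\frac{N_*}M\big(e^{-c\lambda}+n^{-c}\big).$$

Since $\lambda(e^{-c\lambda}+n^{-c})^2\le C$, (24) yields

$$\chi^2\le e^{(Cc_1^2-c)\lambda}+e^{Cc_1^2}-1 .$$

Choose $\lambda_0$ large and then $c_1$ small. The covariates have the same law under all hypotheses, and $\mathbb P(\mathcal E)\to1$. So in both cases, each of the two mixtures lies within total variation $\delta$ of the null mixture. This gives the bound for tests.

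The two mixtures are also within $2\delta$ of each other, while their change points are at least $n/4$ apart. This gives the bound for estimators. ∎

### C.5 Proof of part (2)

We need one bound on Gaussian mixtures.

**Lemma C.5.** *Let $P_v=\frac12\mathcal N(v,\mathrm{Id})+\frac12\mathcal N(-v,\mathrm{Id})$. If $|v|,|v'|\le s$, then*

$$\mathrm{KL}(P_v\|P_{v'})\le C\min(1,s^2)\,|v-v'|^2.$$

*Proof.* Convexity gives the bound $|v-v'|^2/2$. Now let $s\le1$. The density of $P_v$ with respect to $\mathcal N(0,\mathrm{Id})$ is $\Lambda_v(z)=e^{-|v|^2/2}\cosh\langle v,z\rangle\ge e^{-1/2}$. Under $\mathcal N(0,\mathrm{Id})$ we have $\mathbb E\Lambda_v\Lambda_{v'}=\cosh\langle v,v'\rangle$. Therefore

$$\mathrm{KL}\le e^{1/2}\,\mathbb E(\Lambda_v-\Lambda_{v'})^2=e^{1/2}\sum_{k\ge1}\frac{|v^{\otimes2k}-v'^{\otimes2k}|^2}{(2k)!}\le e^{1/2}|v-v'|^2\sum_{k\ge1}\frac{(2k)^2s^{4k-2}}{(2k)!} .\qquad∎$$

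**Two change points.** Let $w=c_2r$ for a small constant $c_2\le1/8$. Since $r\ge\kappa^{-2}$, we have $w\ge4$ once $\kappa_0$ is small.

*Case A: $J=-1$ or $2w\le T_J$.* Take $\tau_0,\tau_1\in[n/4,3n/4]$ in one leaf, at distance $\lfloor w\rfloor$. Their paths coincide, and their remainders differ at $\lfloor w\rfloor$ times. Also $w\le C\max(N_0,1)$, so $w\le C(N(w)+1)$.

*Case B: $J\ge0$ and $2w>T_J$.* Let $j_1$ be the first level with $T_{j_1}\le2w$. Then $j_1\ge1$ and $T_{j_1}>2w/K$. Let $\tau_0$ and $\tau_1$ be the first and last integers of a node at level $j_1$. They lie in leaves, they are at least $w/K$ apart, and their paths agree through level $j_1$. Their leaves have length at most $C\max(N_0,1)\le C(N(w)+1)$.

In both cases, using (17) and (18) in Case B,

$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_\ell|v_\ell(\tau_0)-v_\ell(\tau_1)|^2\Big]\le C\kappa^2\big(N(w)+1\big). \tag{25}$$

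**The bits.** In Case B with $\alpha>0$, give the bits of levels above $j_1$ their null law under both hypotheses. By Lemma C.4, (17) and (18), the expected divergence incurred is at most

$$(\log n)^C\kappa^4N(w)\le(\log n)^C\kappa^4R=(\log n)^C(\kappa^2+m/N_*).$$

This is $o(1)$ by (11) and Lemma A.1.

After this step, in both cases, the law of the bits of block $\ell$ given $\xi_\ell=\pm1$ is the same under $\tau_0$ and $\tau_1$. Call it $\Pi_\ell^\pm$, and let $t_\ell$ be the total variation distance between $\Pi_\ell^+$ and $\Pi_\ell^-$. By (23), Pinsker's inequality and Lemma A.1,

$$t_\ell\le\kappa^2(\log n)^C\sqrt{N_*/M}\le\kappa^2N_*/M .$$

We can write $\Pi_\ell^\pm=(1-t_\ell)\Pi_\ell+t_\ell\tilde\Pi_\ell^\pm$ for probability laws $\Pi_\ell$ and $\tilde\Pi^\pm_\ell$. So the bits can be generated from a message that reveals $\xi_\ell$ with probability $t_\ell$ and is blank otherwise. We replace the bits by this message, which can only increase the divergence.

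**Conclusion.** Put $d_\ell=|v_\ell(\tau_0)-v_\ell(\tau_1)|$. By the chain rule, Lemma C.5 and (22), the divergence between the two hypotheses in block $\ell$ is at most

$$\tfrac12t_\ell d_\ell^2+\mathrm{KL}\big(P_{v_\ell(\tau_0)}\|P_{v_\ell(\tau_1)}\big)\le C\min\{1,\kappa^2N_*/m\}\,d_\ell^2 .$$

Sum over the blocks and average over the covariates using (25). Since $\kappa^2\min\{1,\kappa^2N_*/m\}\le2/R$, the result is at most

$$C\,\frac{N(w)+1}{R}\le C\big(c_2^\rho+\kappa_0^2\big),$$

where we used (6), $N(r)=R$ and $R\ge\kappa_0^{-2}$.

Choose $c_2$ small and then $\kappa_0$ small. By Pinsker's and Jensen's inequalities and Lemma C.3, the mixtures with change points $\tau_0$ and $\tau_1$ are within total variation $2\delta$. As $|\tau_0-\tau_1|\ge c_2r/K$, every estimator errs by at least $c_2r/(2K)$ with probability at least $1/2-\delta$ under one of them. ∎
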